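# The Stein-Fisher information at finitely many particles: sharp bounds and the failure of kernel comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic Stein variational gradient descent (SVGD), Nüsken and Renger identified the Stein-Fisher information as the large-deviation rate in the many-particle and long-time limit, and proposed to rank kernels by it. We determine what this ranking implies for $N$ particles. The mean-field asymptotic variance and large-deviation rate of a kernel bound those of every higher-ranked kernel. Our main result is that in dimension $d\ge2$ these bounds are exactly optimal, for every $N$. The ranking itself can be reversed. Every Matérn kernel is outranked by a kernel whose variance for a fixed observable is larger by any prescribed factor, for all $N$ simultaneously. For every smooth target there are two kernels whose Stein-Fisher informations agree up to a factor $1+\varepsilon$, such that the lower-ranked one is as efficient as Langevin dynamics, while the higher-ranked one gives some bounded observables infinite asymptotic variance for every $N$. In particular, the ranking does not imply an inclusion of reproducing kernel Hilbert spaces.

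## 1 Introduction

Many tasks in Bayesian computation come down to estimating expectations under a target measure $\pi\propto e^{-V}\mathrm dx$ on $\mathbb R^d$. Stein variational gradient descent [15] does so with $N$ particles that interact through a positive definite kernel $k$. The kernel is the main design parameter, and one would like a criterion that tells which of two kernels is better. We study how much a criterion obtained in the limit $N\to\infty$ says about the particle system itself.

### 1.1 Stochastic SVGD and the Stein-Fisher information

The stochastic version of SVGD [10, 12] is the diffusion

$$
\mathrm d\bar X_t=\big(-\mathcal K\nabla\bar V+\nabla\cdot\mathcal K\big)(\bar X_t)\,\mathrm dt+\sqrt{2\mathcal K(\bar X_t)}\,\mathrm dB_t \tag{1}
$$

on $(\mathbb R^d)^N$. Here $\bar V(\bar x)=\sum_iV(x^i)$, and $\mathcal K$ has blocks $\mathcal K_{ij}(\bar x)=\frac1Nk(x^i,x^j)I_{d\times d}$. The process is reversible for $\bar\pi=\pi^{\otimes N}$, and we start it from $\bar\pi$. Its output is the average

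$$
\bar\rho^{(N)}_T=\frac1{NT}\sum_{i=1}^N\int_0^T\delta_{X^i_t}\,\mathrm dt .
$$

The *Stein-Fisher information*, or squared kernelised Stein discrepancy, is

$$
I^k(\rho)=Q_k\Big(\frac{\mathrm d\rho}{\mathrm d\pi}\Big),\qquad Q_k(\phi)=\iint\nabla\phi(x)\cdot k(x,y)\nabla\phi(y)\,\pi(\mathrm dx)\pi(\mathrm dy). \tag{2}
$$

By a partly formal argument, sending first $N$ and then $T$ to infinity, Nüsken and Renger [16, Corollary 6.2] obtained

$$
\mathbb P\big(\bar\rho^{(N)}_T\approx\rho\big)\sim\exp\big(-\tfrac14NT\,I^k(\rho)\big). \tag{3}
$$

Write $k_1\succeq_\pi k_2$ if $I^{k_1}\ge I^{k_2}$. Two statements about this order are put forward in [16].

- **(A)** If $k_1\succeq_\pi k_2$, then $k_1$ is expected to give faster convergence at large finite $N$ [16, Informal Result 1.2].
- **(B)** The relation $k_1\succeq_\pi k_2$ holds if and only if the unit ball of the reproducing kernel Hilbert space (RKHS) $\mathcal H_{k_2}$ lies in that of $\mathcal H_{k_1}$ [16, Proposition 1.3].

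The inclusion of balls means that $k_1-k_2$ is positive definite [1]. It orders the matrices $\mathcal K$, and hence the asymptotic variances. Statement (B) would therefore upgrade (A) to a theorem for every $N$.

### 1.2 The finite-particle content of the Stein-Fisher information

We measure efficiency by the asymptotic variance of an observable $g\in L^2(\pi)$, and by the large-deviation rate of a set $O$ of probability measures:

$$
\Sigma^k_N(g)=\lim_{T\to\infty}\frac{NT}2\operatorname{Var}\bar\rho^{(N)}_T(g),\qquad
\mathsf R^k_N(O)=-\liminf_{T\to\infty}\frac1{NT}\log\mathbb P\big(\bar\rho_T^{(N)}\in O\big).
$$

The values suggested by (3) are

$$
\Sigma^k_\infty(g)=\sup_{\phi\in C_c^\infty}\big\{2\operatorname{Cov}_\pi(g,\phi)-Q_k(\phi)\big\},\qquad \mathsf R^k_\infty(O)=\tfrac14\inf_{O}I^k .
$$

Convexity shows that $\Sigma_N^k\le\Sigma^k_\infty$, and that $\mathsf R^k_N\ge\mathsf R^k_\infty$ on convex sets. For a given kernel these bounds can be very loose: the first is accurate on at most $O(Nd)$ linearly independent observables, in the sense of Proposition 3.3. Nevertheless, a lower bound on the Stein-Fisher information implies nothing better.

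**Informal Result 1.1.** *In dimension $d\ge2$, for every $N\ge1$,*

$$
\sup_{k'\succeq_\pi k}\Sigma^{k'}_N(g)=\Sigma^k_\infty(g),\qquad \inf_{k'\succeq_\pi k}\mathsf R^{k'}_N(O)=\mathsf R^k_\infty(O). \tag{4}
$$

The precise statement is Theorem 4.1, which covers the Gaussian, Laplace and Matérn kernels. It includes $N=1$, where (1) is a Langevin diffusion with scalar diffusivity $k'(x,x)$. Thus the nonlocal functional $\frac14I^k$ is the exact worst-case rate of a family of ordinary one-particle diffusions.

### 1.3 Consequences for kernel choice

The same construction reverses the ranking for all $N$ at once. *Admissible* kernels, defined in Section 2.2, satisfy all the assumptions of [16].

**Theorem 1.2.** *Let $d\ge2$, and let $k$ be admissible with $\mathcal H_k=H^s(\mathbb R^d)$ up to equivalence of norms, where $s>d/2$. For every $M\ge1$ there are an admissible kernel $k'$ and a compactly supported $g\in L^2(\pi)$ such that*

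$$
I^{k'}\ge M\,I^k\qquad\text{and}\qquad 0<M\,\Sigma^k_N(g)\le\Sigma^{k'}_N(g)<\infty\quad\text{for all }N\ge1 .
$$

*If $s>3/2$, then $g$ can be taken bounded.*

Two-sided control of the Stein-Fisher information does not help either.

**Theorem 1.3.** *Let $d\ge2$ and $\varepsilon>0$. For every target with smooth $V$ there are smooth admissible kernels $k_1,k_2$ with*

$$
I^{k_2}\le I^{k_1}\le(1+\varepsilon)I^{k_2}
$$

*and the following properties.*

1. *$\mathcal H_{k_2}\not\subset\mathcal H_{k_1}$.*
2. *Under $k_2$, for all $N$ and $g\in L^2(\pi)$, the limit $\lim_TT\operatorname{Var}\bar\rho_T^{(N)}(g)$ is at most the asymptotic variance of $g$ for $\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$. In particular, it is finite if $\pi$ satisfies a Poincaré inequality.*
3. *Under $k_1$, we have $\Sigma_N^{k_1}(g)=\infty$ for all $N$ whenever $g\in L^2(\pi)$ and $\mathbb E_\pi[g\mid x_1>n]\not\to\pi(g)$ as the integer $n$ tends to infinity. Examples are $\arctan x_1$, the indicator of any ball, and the coordinate $x_1$ if it is square integrable.*

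So the "only if" part of (B) is false for every smooth target in every dimension $d\ge2$. Its proof in [16] tests only vector fields orthogonal to the divergence-free ones, and our constructions act on that untested part. Proposition 5.1 shows that (B) does hold for $d=1$, and for translation-invariant kernels under a condition on $V$.

None of this contradicts (3). We have $\Sigma^k_N\to\Sigma^k_\infty$, so a reversal by a fixed factor for all $N$ requires $\Sigma^k_\infty(g)=\infty$. This already happens for observables with a jump (Remark 5.3).

#### Previous work

The dynamics (1) was introduced in [12], and its ergodicity was studied in [10]. The closest work is [16], whose statement numbers we quote from the arXiv version. Finite-particle upper bounds for a fixed kernel are available for deterministic SVGD [2, 3, 20], and variants with independent Langevin noise are analysed in [4, 18]. The effect of the kernel on the mean-field flow is studied in [8, 9, 10]. We know of no earlier counterexample to (A) or (B), and of no earlier result of the type (4).

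Ordering reversible samplers by their Dirichlet forms goes back to Peskun [17]; see [19] for diffusions. We use the Helmholtz decomposition of the RKHS from [10]. The idea that thin, highly conducting structures produce nonlocal energies comes from homogenisation [5, 7]. Those results concern limits in the strong topology of $L^2$, which are Dirichlet forms. Here the test functions converge only weakly, $Q_k$ need not be a Dirichlet form, and each approximant must come from a kernel satisfying $k'\succeq_\pi k$ exactly.

#### Our contributions and outline of the article

- We prove the identities (4), by constructing kernels that dominate $k$ and asymptotically saturate the mean-field bounds.
- We show that the Stein-Fisher order can be opposite to the order of asymptotic variances for every number of particles.
- We disprove the comparison principle (B) for $d\ge2$, and give two settings in which it holds.

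Section 2 fixes the setting. Section 3 proves the finite-particle bounds, and Section 4 proves their optimality. Section 5 contains the proofs of Theorems 1.2 and 1.3, and Section 6 concludes. One geometric construction is deferred to the appendix.

## 2 Preliminaries

### 2.1 Notation and general assumptions

Throughout, $V\in C^\infty(\mathbb R^d)$ and $e^{-V}$ is integrable. We also write $\pi$ for the density of the target. Superscripts label particles, subscripts label coordinates, and $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$.

We consider $I^k$ on the set $\mathcal P_\pi$ of probability measures $h\pi$ with $\nabla h\in L^1(\pi)$. All infima of $I^k$ are taken within $\mathcal P_\pi$. Let

$$
\mathcal C_0=\{\phi\in C^\infty_c(\mathbb R^d):\pi(\phi)=0\}.
$$

If $h\pi\in\mathcal P_\pi$, then $h$ is a $W^{1,1}(\pi)$-limit of functions $1+\phi$ with $\phi\in\mathcal C_0$ and $\min\phi>-1$. To see this, multiply $h-1$ by a constant slightly below one, cut off, mollify, and correct the mean by a small bump. Similarly, every $\phi\in C_c^\infty$ is, up to a constant, an $H^1(\pi)$-limit of elements of $\mathcal C_0$.

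Since $Q_k(\phi)\le\|k\|_\infty\|\nabla\phi\|^2_{L^1(\pi)}$, these classes suffice in the definitions of $\mathsf R_\infty^k$ on open sets and of $\Sigma^k_\infty$. Also, $k_1\succeq_\pi k_2$ is equivalent to $Q_{k_1}\ge Q_{k_2}$ on $C_c^\infty$.

A *convex cylinder* is a nonempty set $O=\{\rho:\rho(q)\in\Omega\}$, with $q\in C_b(\mathbb R^d;\mathbb R^m)$ and $\Omega\subset\mathbb R^m$ open and convex. These sets form a base of the weak topology, and each of them meets $\mathcal P_\pi$.

### 2.2 Assumptions on kernels

A symmetric positive definite kernel is *admissible* if it has the following properties:

- it is bounded, continuous, and $C^1$ off the diagonal;
- the function $x\mapsto k(x,x)$ is $C^1$;
- $\iint k\,\mathrm d\mu\,\mathrm d\mu>0$ for every finite signed measure $\mu\ne0$.

The second condition makes $\nabla\cdot\mathcal K$ meaningful. The others are those of [16].

Unlabelled norms and inner products are those of $\mathcal H_k^d$. With $\mathcal Tv=\int k(x,\cdot)v(x)\,\pi(\mathrm dx)$ we have

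$$
\langle w,\mathcal Tv\rangle=\int w\cdot v\,\mathrm d\pi,\qquad Q_k(\phi)=\|\mathcal T\nabla\phi\|^2 .
$$

An admissible kernel is *regular* if $\mathcal H_k\cap C^1$ is dense in $\mathcal H_k$ and the Stein operator

$$
\mathcal Sv=-\pi^{-1}\nabla\cdot(\pi v)=v\cdot\nabla V-\nabla\cdot v
$$

is compact from $\mathcal H_k^d$ to $L^2(\pi)$. In that case $\mathcal S^*\phi=\mathcal T\nabla\phi$ for $\phi\in C_c^\infty$, and approximating $1$ by cutoffs gives $\mathcal S^*1=0$.

**Example 2.1.** Matérn kernels have $\mathcal H_k=H^s$ for some $s>d/2$. So do the kernels $\exp(-|x-y|^p/\sigma^p)$ with $0<p<2$, where $s=(d+p)/2$, because their Fourier transforms are comparable to $(1+|\xi|)^{-d-p}$ [6]. For $p=2$ the RKHS embeds in every $H^s$.

All these kernels are regular if $d\ge2$, $\pi$ is bounded and $\nabla V\in L^2(\pi)$. Density follows by mollification. If $v_n\rightharpoonup0$ in $\mathcal H_k^d$, then $v_n\to0$ pointwise and boundedly, so $v_n\cdot\nabla V\to0$ in $L^2(\pi)$. Since $s>1$, the divergences tend to zero in $L^2_{\rm loc}$ and are bounded in $L^r(\mathbb R^d)$ for some $r>2$. Hence they also tend to zero in $L^2(\pi)$.

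### 2.3 Dirichlet forms

For $F\in C_c^\infty(\mathbb R^{dN})$ put

$$
DF(\bar x)=\sum_ik(x^i,\cdot)\nabla_iF(\bar x)\in\mathcal H_k^d,\qquad
\mathcal E_N^k(F)=\int\nabla F\cdot\mathcal K\nabla F\,\mathrm d\bar\pi=\frac1N\int\|DF\|^2\,\mathrm d\bar\pi .
$$

In particular $\mathcal E^k_1(\phi)=\int k(x,x)|\nabla\phi|^2\mathrm d\pi$, and $\mathcal E_1^k\ge Q_k$ by Jensen's inequality.

Away from collisions, $\mathcal K$ is continuous and strictly positive definite, so the form is closable. By the solution of (1) we mean the stationary diffusion associated with its closure [11]. Since $k$ is bounded, the domain contains all bounded smooth functions with bounded gradient. For $d\ge2$ the collision set has zero capacity and connected complement, so the process is ergodic.

We use three known facts about stationary reversible Markov processes with Dirichlet form $\mathcal E$.

- **(F1)** For centred $G\in L^2(\bar\pi)$, the spectral theorem gives [14]
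$$
\lim_{T\to\infty}\frac T2\operatorname{Var}\Big(\frac1T\int_0^TG(\bar X_t)\,\mathrm dt\Big)=\sup_F\{2\bar\pi(GF)-\mathcal E(F)\}\in[0,\infty].
$$
- **(F2)** For bounded $G$ and $T>0$, by [21] (see also [13, Lemma 2.3]),
$$
\log\mathbb E\exp\int_0^TG(\bar X_t)\,\mathrm dt\le T\sup\{\bar\pi(GF^2)-\mathcal E(F):\bar\pi(F^2)=1\}.
$$
- **(F3)** If the process is ergodic and a weakly open set $\mathcal U$ of probability measures contains $F^2\bar\pi$, then by [22, Theorem B.1 and Corollary B.11],
$$
\liminf_{T\to\infty}\frac1T\log\mathbb P\Big(\frac1T\int_0^T\delta_{\bar X_t}\mathrm dt\in\mathcal U\Big)\ge-\mathcal E(F).
$$

The suprema may be taken over the whole domain or over $C_c^\infty$. For centred $g$, (F1) reads

$$
\Sigma_N^k(g)=\sup_F\int\Big(2F\sum_ig(x^i)-\|DF\|^2\Big)\mathrm d\bar\pi . \tag{5}
$$

## 3 The mean field as a finite-particle bound

The estimates in this section are elementary. They give one half of (4) and reduce the other half to a single particle.

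Let $\mathcal N_k=\{w\in\mathcal H_k^d:\nabla\cdot(\pi w)=0\}$, which is the orthogonal complement of $\mathcal T\nabla C_c^\infty$. For an orthonormal basis $(w_m)$ of $\mathcal N_k$, define

$$
\mathcal D_k(\phi)=\sum_m\int(w_m\cdot\nabla\phi)^2\mathrm d\pi=\int\sup_{w\in\mathcal N_k,\ \|w\|\le1}\big(w(x)\cdot\nabla\phi(x)\big)^2\,\pi(\mathrm dx). \tag{6}
$$

**Proposition 3.1** (Variances). *For admissible $k$ and $g\in L^2(\pi)$,*

$$
\Sigma^k_N(g)\ge\sup_{\phi\in C_c^\infty}\Big\{2\operatorname{Cov}_\pi(g,\phi)-\tfrac{N-1}NQ_k(\phi)-\tfrac1N\mathcal E_1^k(\phi)\Big\}, \tag{7}
$$

$$
\Sigma^k_N(g)\le\sup_{\phi\in C_c^\infty}\Big\{2\operatorname{Cov}_\pi(g,\phi)-Q_k(\phi)-\tfrac1N\mathcal D_k(\phi)\Big\}. \tag{8}
$$

*Consequently $\Sigma^k_1\le\Sigma^k_N\le\Sigma^k_\infty$, and $\Sigma^k_N(g)\to\Sigma_\infty^k(g)$ as $N\to\infty$.*

*Proof.* We may assume that $g$ is centred. Taking $F=\frac1N\sum_i\phi(x^i)$ in (5) gives (7).

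For (8), let $F\in C_c^\infty$, and put $\phi_i(x)=\mathbb E_{\bar\pi}[F\mid x^i=x]$ and $\phi=\sum_i\phi_i$. The linear term in (5) equals $2\operatorname{Cov}_\pi(g,\phi)$. The mean of $DF$ is $\mathcal T\nabla\phi\in\mathcal N_k^\perp$. By Jensen's inequality, the component of $DF$ in $\mathcal N_k^\perp$ has mean square at least $Q_k(\phi)$.

For $w\in\mathcal N_k$, consider $\langle w,DF\rangle=\sum_jw(x^j)\cdot\nabla_jF$. Its conditional expectation given $x^i$ is $(w\cdot\nabla\phi_i)(x^i)$, since the terms with $j\ne i$ integrate to zero. These $N$ conditional expectations are centred and independent. Bessel's inequality gives

$$
\int\langle w,DF\rangle^2\mathrm d\bar\pi\ge\sum_i\int(w\cdot\nabla\phi_i)^2\mathrm d\pi\ge\frac1N\int(w\cdot\nabla\phi)^2\mathrm d\pi .
$$

Summing over $(w_m)$ proves (8). The last assertions follow from (7), (8) and $Q_k\le\mathcal E_1^k$. ∎

**Proposition 3.2** (Large deviations). *Let $d\ge2$, let $k$ be admissible and let $O$ be a convex cylinder. For all $N$ and $T$,*

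$$
\mathbb P\big(\bar\rho^{(N)}_T\in O\big)\le\exp\big(-NT\,\mathsf R^k_\infty(O)\big). \tag{9}
$$

*Moreover, if $F\in\mathbb R+C_c^\infty(\mathbb R^d)$ and $F^2\pi\in O$, then $\mathsf R^k_N(O)\le\mathcal E_1^k(F)$ for all $N$.*

*Proof.* Let $F\in C_c^\infty(\mathbb R^{dN})$ satisfy $\bar\pi(F^2)=1$, and let $h\pi$ be the average of the one-particle marginals of $F^2\bar\pi$. Then $\mathcal T\nabla h=\frac2N\int F\,DF\,\mathrm d\bar\pi$. By Cauchy-Schwarz, $Q_k(h)\le\frac4N\mathcal E_N^k(F)$. Hence (F2) gives, for $\lambda\in\mathbb R^m$,

$$
\frac1{NT}\log\mathbb E\exp\big(NT\lambda\cdot\bar\rho_T^{(N)}(q)\big)\le\sup_{\rho\in\mathcal P_\pi}\big\{\lambda\cdot\rho(q)-\tfrac14I^k(\rho)\big\}. \tag{10}
$$

The convex set $\{(\rho(q),z):\rho\in\mathcal P_\pi,\ z\ge\frac14I^k(\rho)\}$ is disjoint from the open convex set $\Omega\times(-\infty,\mathsf R_\infty^k(O))$. A separating hyperplane cannot be vertical, because $O$ meets $\mathcal P_\pi$. So for some $\lambda$ the right-hand side of (10) is at most $\inf_{c\in\Omega}\lambda\cdot c-\mathsf R^k_\infty(O)$. Markov's inequality now gives (9).

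For the second claim, apply (F3) to $F^{\otimes N}$ and to the set of measures whose averaged marginal lies in $O$. The inequality $\|\sum_iv_i\|^2\le N\sum_i\|v_i\|^2$ gives $\mathcal E^k_N(F^{\otimes N})\le N\mathcal E_1^k(F)$. ∎

**Proposition 3.3** (Trace bound). *Let $k$ be regular, let $(v_j)$ be orthonormal in $\mathcal N_k^\perp$, and put $g_j=\mathcal Sv_j$. Then $\Sigma^k_\infty(g_j)=1$ for each $j$, whereas*

$$
\sum_j\Sigma^k_N(g_j)\le Nd .
$$

*Proof.* Each $g_j$ is centred, and $\operatorname{Cov}_\pi(g_j,\phi)=\langle v_j,\mathcal T\nabla\phi\rangle$. This gives the first claim.

Let $P_{\bar x}$ be the orthogonal projection onto the span of the $Nd$ vectors $k(x^i,\cdot)e_a$. After integration by parts, the integrand in (5) becomes

$$
2\langle P_{\bar x}v_j,DF\rangle-\|DF\|^2\le\|P_{\bar x}v_j\|^2 .
$$

The sum of the right-hand sides over $j$ is at most $\operatorname{tr}P_{\bar x}\le Nd$. ∎

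## 4 Optimality of the mean-field bounds

We now make Informal Result 1.1 precise.

**Theorem 4.1.** *Let $d\ge2$, let $k$ be regular, let $g\in L^2(\pi)$, and let $O$ be a convex cylinder. Then both identities in (4) hold for every $N\ge1$, with $k'$ ranging over admissible kernels. The value $\Sigma^k_\infty(g)=\infty$ is allowed. In each identity, one sequence of kernels approaches the extremum uniformly in $N$.*

The proof rests on the following observation. The form $Q_k$ depends only on the divergence of a Hilbert-space-valued vector field, while the diffusivity $k(x,x)$ depends on the size of that field. In dimension $d\ge2$ we can keep the divergence and prescribe the field almost arbitrarily near a connected closed hypersurface. Only the total flux is constrained. We do this along many level sets of a rapidly oscillating function.

### 4.1 Rerouting a kernel

In this subsection $d\ge2$, the kernel $k$ is admissible, and $\mathcal H_k\cap C^1$ is dense in $\mathcal H_k$. Consider the continuous vector field $U=(U_1,\dots,U_d)$ with components

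$$
U_a(x)=k(x,\cdot)e_a\in\mathcal H_k^d .
$$

For such fields we write $\|U\|^2=\sum_a\|U_a\|^2$. The *flux* of $U$ through a compact hypersurface $\Gamma$ with unit normal $\nu$ is $\int_\Gamma\sum_aU_a\nu_a\,\pi\,\mathrm dS\in\mathcal H_k^d$.

A *rerouting* is a field

$$
W=U+\pi^{-1}\sum_jb_jZ_j ,
$$

where the sum is finite, $b_j\in\mathcal H_k^d\cap C^1$, and each $Z_j\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ is divergence free.

**Lemma 4.2.** *Let $W$ be a rerouting, let $\eta\in(0,1)$, and let $\theta_1,\dots,\theta_d>0$ sum to one. Then*

$$
k'(x,y)=\sum_a\theta_a^{-1}\langle W_a(x),W_a(y)\rangle+\eta k(x,y) \tag{11}
$$

*is admissible, and $k'\succeq_\pi k$.*

*Proof.* By the reproducing property, $k'$ is a multiple of $k$ plus a finite sum of products of bounded $C^1$ functions. Also, $k'-\eta k$ is positive definite. So $k'$ is admissible. For $\phi\in C_c^\infty$,

$$
Q_{k'}(\phi)=\eta Q_k(\phi)+\sum_{a,c}\theta_a^{-1}\Big\|\int W_a\,\partial_c\phi\,\mathrm d\pi\Big\|^2 . \tag{12}
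$$

Keeping only the terms $c=a$ and using Cauchy-Schwarz gives $Q_{k'}(\phi)\ge\|\sum_a\int W_a\partial_a\phi\,\mathrm d\pi\|^2$. The right-hand side equals $\|\mathcal T\nabla\phi\|^2$, since $\int Z_j\cdot\nabla\phi\,\mathrm dx=0$. ∎

For a $(d-2)$-form $\alpha$, let $\operatorname{curl}\alpha$ be the divergence-free vector field $Z$ defined by $\iota_Z\mathrm dx=\mathrm d\alpha$.

**Lemma 4.3** (Only the flux matters). *Let $\Gamma$ be a compact connected smooth hypersurface without boundary. Let $W^0$ be a continuous field near $\Gamma$ with the same flux through $\Gamma$ as $U$, and let $\eta>0$. Then $\Gamma$ has an open neighbourhood $G$ with the following property. For every compact $K\subset G$ and every open $G'\supset K$, there is a rerouting $W$ such that $\|W-W^0\|\le\eta$ on $K$ and $W-U$ is supported in $G'$.*

*Proof.* First let $X:\Gamma\to\mathbb R^d$ be smooth with $\int_\Gamma X\cdot\nu\,\mathrm dS=0$. In a tubular neighbourhood with normal coordinate $t$, write $\iota_X\mathrm dx=\beta+\mathrm dt\wedge\gamma$ along $\Gamma$, where $\beta$ and $\gamma$ are forms on $\Gamma$. The top-degree form $\beta$ has integral zero. Since $\Gamma$ is connected and orientable, $\beta=\mathrm d\alpha_0$ for some smooth $\alpha_0$. Then $\alpha=\alpha_0+t\gamma$ satisfies $\operatorname{curl}\alpha=X$ on $\Gamma$.

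The field $\pi(W^0-U)$ has compact range on $\Gamma$. It is therefore uniformly close to its projection $\sum_jb_jX_j$ onto the span of a suitable finite orthonormal family $b_j\in\mathcal H_k^d\cap C^1$. Each $X_j$ is continuous with $\int_\Gamma X_j\cdot\nu\,\mathrm dS=0$. Approximate it uniformly by a smooth field, subtract a small multiple of $\nu$ to restore this identity, and apply the first paragraph. We obtain forms $\alpha_j$ such that

$$
\Big\|U+\pi^{-1}\sum_jb_j\operatorname{curl}\alpha_j-W^0\Big\|<\eta
$$

on $\Gamma$, and by continuity on a neighbourhood $G$. Finally, multiply each $\alpha_j$ by a cutoff that equals one near $K$ and has compact support in $G\cap G'$. ∎

### 4.2 Reduction to a one-dimensional problem

Let $\phi\in\mathcal C_0$. A *profile* for $\phi$ is a function $\kappa\in C^\infty([0,1])$ that is positive on $(0,1)$, vanishes at $0$ and $1$, is affine near both endpoints, and satisfies

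$$
\kappa'(t)\phi(x)<1\qquad\text{for all }t,x .
$$

The next lemma encodes $\phi$ in the volume fractions of a family of nested sets. It is proved in the appendix.

**Lemma 4.4.** *Let $d\ge2$, let $\kappa$ be a profile for $\phi\in\mathcal C_0$, and let $J$ be an open interval with $\bar J\subset(0,1)$. There are $\psi_n\in C_c^\infty(\mathbb R^d;[0,1])$ and bounded smooth functions $f_n$ on $\psi_n^{-1}(J)$ such that:*

- *(a) for every regular value $t\in J$, the level set $\{\psi_n=t\}$ is connected;*
- *(b) for every $t\in J$, we have $\mathbf 1_{\{\psi_n>t\}}\rightharpoonup1-t+\kappa(t)\phi$ weakly in $L^2(\pi)$;*
- *(c) $f_n^2|\nabla\psi_n|^2\le(1+\frac1n)f_n\partial_1\psi_n$, and for every regular value $t\in J$,*
$$
p_n(t):=\int_{\{\psi_n=t\}}\frac{f_n\partial_1\psi_n}{|\nabla\psi_n|}\,\pi\,\mathrm dS\in\big[1-\tfrac1n,1+\tfrac1n\big].
$$

Property (c) says that most of each level set is nearly perpendicular to $e_1$. This lets us avoid losing a factor $d$ when passing from a vector field to the scalar kernel (11).

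**Proposition 4.5.** *Let $d\ge2$, let $k$ be regular, and let $\kappa$ be a profile for $\phi\in\mathcal C_0$. Let $u\in C^\infty([0,1])$ be nondecreasing and constant near both endpoints. There are admissible kernels $k_n\succeq_\pi k$ and functions $F_n\in\mathbb R+C_c^\infty(\mathbb R^d)$ such that, weakly in $L^2(\pi)$,*

$$
F_n^{\,j}\rightharpoonup\int_0^1u^j\,\mathrm dt+\phi\int_0^1\kappa\,(u^j)'\,\mathrm dt,\qquad j=1,2, \tag{13}
$$

*and*

$$
\limsup_{n\to\infty}\mathcal E_1^{k_n}(F_n)\le Q_k(\phi)\int_0^1(\kappa u')^2\,\mathrm dt . \tag{14}
$$

*Proof.* Apply Lemma 4.4 with $J\supset\operatorname{supp}u'$. Fix $n\ge2$ and $\eta\in(0,\frac12)$. We drop the index $n$ from $\psi$, $f$ and $p$. Constants $C_n$ do not depend on $\eta$.

*Step 1: the desired field.* By Sard's theorem, the regular values of $\psi$ in $J$ form an open set $J_{\rm reg}$ of full measure. Orient the level sets by $\nabla\psi$. By the divergence theorem, the flux of $U$ through $\{\psi=t\}$ is $\mathcal S^*\mathbf 1_{\{\psi>t\}}$ for $t\in J_{\rm reg}$. The divergence theorem applies here by mollification, because $\pi v$ is continuous with locally square-integrable divergence for each $v\in\mathcal H_k^d$. Put

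$$
b(t)=\frac{\mathcal S^*\mathbf 1_{\{\psi>t\}}}{p(t)},\qquad W^0=\big(b(\psi)f,\,0,\dots,0\big).
$$

On $J_{\rm reg}$ the function $b$ is continuous and bounded by $2\|\mathcal S\|$. By the definition of $p$, the fields $W^0$ and $U$ have the same flux through $\{\psi=t\}$ for every $t\in J_{\rm reg}$.

*Step 2: the kernel.* By (a), Lemma 4.3 applies to each level $\tau\in J_{\rm reg}$. The neighbourhood it provides contains $\psi^{-1}(J_\tau)$ for some open interval $J_\tau\subset J_{\rm reg}$ around $\tau$.

Cover a compact subset of $J_{\rm reg}$ of nearly full measure by finitely many $J_\tau$. Subdividing and shrinking, we obtain finitely many disjoint compact intervals, each inside some $J_\tau$, whose union $A$ satisfies $|J\setminus A|\le\eta$. Their preimages under $\psi$ are disjoint compact sets. The corrections from Lemma 4.3 can thus be confined to disjoint neighbourhoods of these sets and added. This gives a rerouting $W$ with

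$$
\|W-W^0\|\le\eta\quad\text{on }\psi^{-1}(A).
$$

Let $k_n$ be the kernel (11) with $\theta_1=1-\eta$ and $\theta_a=\eta/(d-1)$ for $a\ge2$. On $\psi^{-1}(A)$,

$$
k_n(x,x)\le\frac{(\|b(\psi)\||f|+\eta)^2}{1-\eta}+(d-1)\eta+\eta\|k\|_\infty\le\|b(\psi)\|^2f^2+C_n\eta .
$$

Outside $\psi^{-1}(A)$ the kernel may be very large, but our test function will have zero gradient there.

*Step 3: the test function.* Choose a smooth $\omega:[0,1]\to[0,1]$ supported in $A$, with $\int_J(1-\omega)\le2\eta$. Set

$$
\tilde u(t)=u(0)+\int_0^t\omega u',\qquad F_n=\tilde u(\psi).
$$

Then $\|F_n-u(\psi)\|_\infty\le2\eta\|u'\|_\infty$. By (c) and the coarea formula,

$$
\begin{aligned}
\mathcal E_1^{k_n}(F_n)&\le\big(1+\tfrac1n\big)\int_{\psi^{-1}(A)}\|b(\psi)\|^2u'(\psi)^2f\,\partial_1\psi\,\mathrm d\pi+C_n\eta\\
&\le\big(1+\tfrac1n\big)\int_J\frac{\|\mathcal S^*\mathbf 1_{\{\psi>t\}}\|^2}{p(t)}\,u'(t)^2\,\mathrm dt+C_n\eta .
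\end{aligned}
$$

*Step 4: the limit.* Choose $\eta=\eta_n\to0$ with $C_n\eta_n\to0$. Since $\mathcal S^*$ is compact and $\mathcal S^*1=0$, property (b) gives

$$
\|\mathcal S^*\mathbf 1_{\{\psi_n>t\}}\|^2\to\kappa(t)^2Q_k(\phi).
$$

Dominated convergence proves (14). For (13), write $u^j(\psi_n)=u^j(0)+\int_J(u^j)'(t)\mathbf 1_{\{\psi_n>t\}}\,\mathrm dt$, use (b), and integrate by parts in $t$. ∎

### 4.3 Proof of Theorem 4.1

If $k'\succeq_\pi k$, then Propositions 3.1 and 3.2 give

$$
\Sigma_N^{k'}\le\Sigma_\infty^{k'}\le\Sigma^k_\infty,\qquad \mathsf R^{k'}_N(O)\ge\mathsf R^{k'}_\infty(O)\ge\mathsf R^k_\infty(O).
$$

It remains to show that these bounds are approached.

*Variance.* Let $\phi\in\mathcal C_0$ and $\varepsilon>0$. Take a profile $\kappa$, for instance one with $\|\kappa'\|_\infty\|\phi\|_\infty<1$. Take $0\le\omega\in C_c^\infty(0,1)$ with $\int\omega=1$ and $\int\omega^2\le1+\varepsilon$. Apply Proposition 4.5 with $u'=\omega/\kappa$. Then $F_n$ converges weakly to $\phi$ plus a constant, and so

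$$
\liminf_n\,\inf_N\Sigma^{k_n}_N(g)\ge\liminf_n\big\{2\operatorname{Cov}_\pi(g,F_n)-\mathcal E_1^{k_n}(F_n)\big\}\ge2\operatorname{Cov}_\pi(g,\phi)-(1+\varepsilon)Q_k(\phi).
$$

Let $\varepsilon\to0$ and take the supremum over $\phi$.

*Large deviations.* Let $\phi\in\mathcal C_0$ satisfy $\min\phi>-1$ and $(1+\phi)\pi\in O$. Choose $c>1$ with $c\min\phi>-1$, and $c_0>0$ with $c_0\|\phi\|_\infty<1$. Smoothing the corner of $\min\{c_0t,c(1-t)\}$ gives a profile $\kappa$ with $-c\le\kappa'\le c_0$.

Let $\omega_m\in C_c^\infty((0,1);[0,1])$ increase to $1$. Let $r_m$ be the probability density on $[0,1]$ proportional to $\exp\int_{1/2}^t\omega_m/\kappa$. These exponentials converge on $(0,1)$ to a positive function. They are bounded by $C(1-t)^{-1/c}$, which is integrable because $c>1$. Hence

$$
\mu_m:=\int_0^1\kappa\,r_m'\,\mathrm dt=\int_0^1\omega_mr_m\,\mathrm dt\longrightarrow1 .
$$

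Fix $m$ with $(1+\mu_m\phi)\pi\in O$, and apply Proposition 4.5 with $u=\sqrt{r_m}$. Since $\int(\kappa u')^2=\frac14\int\omega_m^2r_m\le\frac14$, we obtain

$$
F_n^2\rightharpoonup1+\mu_m\phi,\qquad\limsup_n\mathcal E_1^{k_n}(F_n)\le\tfrac14Q_k(\phi).
$$

In particular $\pi(F_n^2)\to1$, and $F_n^2\pi/\pi(F_n^2)\in O$ for large $n$. By Proposition 3.2,

$$
\limsup_n\,\sup_N\mathsf R_N^{k_n}(O)\le\tfrac14Q_k(\phi).
$$

Taking the infimum over $\phi$ completes the proof. ∎

## 5 Comparing kernels at finitely many particles

We begin with the part of (A) and (B) that remains valid.

**Proposition 5.1.** *Let $k_1,k_2$ be admissible. If $k_1-k_2$ is positive definite, then $k_1\succeq_\pi k_2$ and $\Sigma_N^{k_1}\le\Sigma_N^{k_2}$ for all $N$. Conversely, $k_1\succeq_\pi k_2$ implies that $k_1-k_2$ is positive definite in each of the following cases:*

- *(a) $d=1$;*
- *(b) both kernels are translation invariant, and $\nabla V$ is Lipschitz and unbounded.*

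*Proof.* The first claim follows from (2) and (5). For the converse it suffices to show that $\iint(k_1-k_2)(x,y)u(x)u(y)\,\mathrm dx\,\mathrm dy\ge0$ for all $u\in C_c^\infty$.

In case (a), $u$ is a multiple of $\pi h'$ for some $h\pi\in\mathcal P_\pi$.

In case (b), choose $z_n$ with $|\nabla V(z_n)|\to\infty$ and $\nabla V(z_n)/|\nabla V(z_n)|\to e$. Put $\phi_n=u(\cdot-z_n)/\pi$. Then

$$
\frac{(\pi\nabla\phi_n)(z_n+\cdot)}{|\nabla V(z_n)|}=\frac{\nabla u+u\nabla V(z_n+\cdot)}{|\nabla V(z_n)|}\longrightarrow ue
$$

uniformly, with fixed compact support. Divide $Q_{k_1}(\phi_n)\ge Q_{k_2}(\phi_n)$ by $|\nabla V(z_n)|^2$ and pass to the limit. ∎

For any finite range of particle numbers, Theorem 4.1 reverses the ranking for every regular kernel, including the Gaussian one.

**Corollary 5.2.** *Let $d\ge2$, let $k$ be regular, and let $M,N_0\ge1$. There are $g\in L^2(\pi)$ with $\Sigma_\infty^k(g)=1$ and an admissible $k'$ such that $I^{k'}\ge MI^k$ and $\Sigma_N^{k'}(g)\ge M\Sigma_N^k(g)$ for all $N\le N_0$.*

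*Proof.* The space $\mathcal N_k^\perp$ is infinite dimensional, since $Q_k$ is nondegenerate on $C_c^\infty$. Proposition 3.3 therefore provides $g$ with $\Sigma^k_\infty(g)=1$ and $\Sigma^k_N(g)\le1/(2M^2)$ for all $N\le N_0$. Theorem 4.1, applied to $Mk$, gives $k'\succeq_\pi Mk$ with $\Sigma_N^{k'}(g)\ge1/(2M)$ for all $N$. ∎

### 5.1 Sobolev kernels: proof of Theorem 1.2

Since $s>1$, we can fix $\gamma\in(\frac12,1]$ with $2\gamma+1<2s$. We take $\gamma=1$ if $s>3/2$. Fix $\beta\in C_c^\infty(\mathbb R^{d-1})$ supported in the unit ball, with $\int\beta^2=1$. For $r\in(0,1]$ define

$$
\Lambda_r(t)=(r^\gamma-|t|^\gamma)_+,\qquad g_r(x)=-\pi(x)^{-1}\Lambda_r'(x_1)\beta(x').
$$

The observable $g_r$ is centred, compactly supported and square integrable. It is bounded if $\gamma=1$. The strongest singularity of $\Lambda_1$ is of the form $|t|^\gamma$, so by scaling

$$
|\hat\Lambda_r(\xi)|\le C\min(r,|\xi|^{-1})^{1+\gamma}. \tag{15}
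$$

In this proof, $c$ and $C$ are positive constants independent of $r$, $N$ and the parameters $\varepsilon,\delta$ below.

*Step 1: an upper bound for $k$.* Let $\Lambda_r=\Lambda^\flat+\Lambda^\sharp$, with both parts supported in $[-2,2]$ and $\Lambda^\flat$ smooth. For $\phi\in C_c^\infty$,

$$
\operatorname{Cov}_\pi(g_r,\phi)=\int\Lambda_r\beta\,\partial_1\phi\,\mathrm dx\le C\|\Lambda^\flat\|_{H^s}Q_k(\phi)^{1/2}+C\|\Lambda^\sharp\|_{L^2}\mathcal D_k(\phi)^{1/2}.
$$

For the first term we paired $\mathcal T\nabla\phi$ with $\pi^{-1}\Lambda^\flat\beta e_1\in\mathcal H_k^d$. For the second we used (6) with a multiple of $Z/\pi\in\mathcal N_k$, where $Z\in C_c^\infty$ is divergence free and equals $e_1$ on $\{|x_1|\le2,\ |x'|\le1\}$. By (8),

$$
\Sigma_N^k(g_r)\le C\big(\|\Lambda^\flat\|_{H^s}^2+N\|\Lambda^\sharp\|^2_{L^2}\big).
$$

The choice $\Lambda^\flat=0$ gives the bound $CNr^{2\gamma+1}$. If instead $\Lambda^\flat$ is an even mollification of $\Lambda_r$ at scale $\delta\le1$, then (15) gives

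$$
\|\Lambda^\flat\|^2_{H^s}\le C\delta^{2\gamma+1-2s},\qquad\|\Lambda^\sharp\|^2_{L^2}\le C\int\min(1,\delta^4\xi^4)|\xi|^{-2-2\gamma}\mathrm d\xi\le C\delta^{2\gamma+1}.
$$

Taking $\delta=N^{-1/(2s)}$ and combining the two choices yields

$$
\Sigma^k_N(g_r)\le CN\min\big(r,N^{-1/(2s)}\big)^{2\gamma+1}. \tag{16}
$$

*Step 2: the kernel.* Let $\varepsilon\in(0,1)$. Choose a compact connected smooth hypersurface $\Gamma$ without boundary that contains the disc $\Delta=\{x_1=0,\ |x'|\le1\}$. Choose a continuous field $W^0$ that vanishes near $\Delta$ and carries the whole flux of $U$ through another part of $\Gamma$.

Apply Lemmas 4.3 and 4.2 with $\theta_a=1/d$ and $\eta$ small. We obtain an admissible $k_\varepsilon\succeq_\pi k$ with $k_\varepsilon(x,x)\le\varepsilon$ near $\Delta$. By (12) and integration by parts,

$$
Q_{k_\varepsilon}(\phi)\le(2d^2+1)Q_k(\phi)+\sum_j\Big(\int z_j\phi\,\mathrm dx\Big)^2, \tag{17}
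$$

for finitely many $z_j\in C_c^\infty$ depending on $\varepsilon$.

*Step 3: a lower bound for $k_\varepsilon$.* Fix an integer $m\ge s$. Since $\Lambda_1'$ is not a polynomial on $(-1,1)$, there is $\Theta\in C_c^\infty(-1,1)$ such that $\vartheta=\Theta^{(m)}$ satisfies $-\int\Lambda_1'\vartheta=1$. For $\delta\le r$ let

$$
\phi_\delta(x)=\vartheta(x_1/\delta)\beta(x').
$$

Then $\operatorname{Cov}_\pi(g_r,\phi_\delta)=\delta^\gamma$. Since $\hat\vartheta$ vanishes to order $m$ at the origin,

$$
Q_k(\phi_\delta)=\sup_{\|v\|\le1}\Big(\int\phi_\delta\nabla\cdot(\pi v)\,\mathrm dx\Big)^2\le C\|\phi_\delta\|^2_{H^{1-s}}\le C\int|\xi|^{2-2s}\delta^2|\hat\vartheta(\delta\xi)|^2\mathrm d\xi\le C\delta^{2s-1}.
$$

Integrating by parts $m$ times shows that each integral in (17) is $O(\delta^{m+1})$ when $\phi=\phi_\delta$. We can therefore fix $r=r(\varepsilon)$ so small that, for all $\delta\le r$,

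$$
Q_{k_\varepsilon}(\phi_\delta)\le C\delta^{2s-1},\qquad\mathcal E_1^{k_\varepsilon}(\phi_\delta)\le C\varepsilon/\delta .
$$

Take $\delta=\min(r,(\varepsilon/N)^{1/(2s)})$, so that $\delta^{2s-1}\le\varepsilon/(N\delta)$. Optimising (7) over multiples of $\phi_\delta$ gives

$$
\Sigma_N^{k_\varepsilon}(g_r)\ge\frac{cN\delta^{2\gamma+1}}\varepsilon\ge c\,\varepsilon^{\frac{2\gamma+1}{2s}-1}N\min\big(r,N^{-1/(2s)}\big)^{2\gamma+1}.
$$

The exponent of $\varepsilon$ is negative. Comparing with (16), for small $\varepsilon$ we have $\Sigma_N^{k_\varepsilon}(g_r)\ge M^2\Sigma_N^k(g_r)$ for all $N$. Take $k'=Mk_\varepsilon$ and $g=g_r$. The variances are positive by (7). They are finite by (16) and Proposition 5.1, because $k_\varepsilon-\eta k$ is positive definite. ∎

**Remark 5.3.** Step 3 also applies to $k$ itself, with $\varepsilon=1$, so (16) is sharp. For $s>3/2$, the jump observable $g_1$ has asymptotic variance $\lim_TT\operatorname{Var}\bar\rho^{(N)}_T(g_1)\asymp N^{-3/(2s)}$, rather than of order $N^{-1}$. For the Laplace kernel in $d\ge3$ this is $N^{-3/(d+1)}$.

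### 5.2 Almost equal Stein-Fisher informations: proof of Theorem 1.3

We build a kernel $k^\circ$ that moves particles freely but has no net flux through the hyperplanes $\{x_1=\text{const}\}$. We then dominate it by a kernel that vanishes on $\{x_1\in\mathbb Z\}$.

For a locally finite family $\mathcal F\subset C_c^\infty$ let

$$
k[\mathcal F](x,y)=\sum_{u\in\mathcal F}\frac{u(x)u(y)}{\pi(x)\pi(y)},\qquad\text{so that}\qquad Q_{k[\mathcal F]}(\phi)=\sum_{u\in\mathcal F}\sum_a\Big(\int u\,\partial_a\phi\,\mathrm dx\Big)^2 .
$$

This kernel is smooth, and each $u/\pi$ has norm at most one in its RKHS.

*Step 1: the kernel $k^\circ$.* Choose a $\frac1{10}$-Lipschitz function $r:\mathbb R^d\to(0,1]$ such that $|V(y)-V(x)|\le\log2$ whenever $|y-x|\le2r(x)$. Take a maximal family of disjoint balls $B(z_j,r_j/4)$, where $r_j=r(z_j)$. The balls $B(z_j,r_j)$ then cover $\mathbb R^d$, and the balls $B(z_j,2r_j)$ are locally finite with bounded overlap.

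For $b=1,\dots,d$, choose a divergence-free field $Y^b\in C_c^\infty(B(0,2);\mathbb R^d)$ with $\partial_2Y^b=e_b$ on $B(0,1)$. Such a field is obtained by cutting off a potential of $x_2e_b$ if $b\ne2$, or of $x_2e_2-x_1e_1$ if $b=2$. Put

$$
Y^{j,b}(x)=\pi(z_j)\,r_j\,Y^b\big((x-z_j)/r_j\big),
$$

and let $\mathcal A$ be the family of all components of these fields. Then $\sum_{A\in\mathcal A}|\nabla A|^2\le C\pi^2$. Hence the kernel

$$
k^\circ=k[\{\partial_2A:A\in\mathcal A\}]
$$

is bounded.

The field $\pi^{-1}\partial_2Y^{j,b}$ lies in $\mathcal N_{k^\circ}$ and has squared norm at most $d$. On $B(z_j,r_j)$ it equals $(\pi(z_j)/\pi)e_b$, with $\pi(z_j)/\pi\ge\frac12$. By (6), every admissible $k_2$ for which $k_2-4d^2k^\circ$ is positive definite satisfies

$$
\mathcal D_{k_2}(\phi)\ge d\int\max_b(\partial_b\phi)^2\,\mathrm d\pi\ge\int|\nabla\phi|^2\mathrm d\pi,\qquad k_2(x,x)\ge1 . \tag{18}
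$$

*Step 2: a dominating kernel with walls.* Let $\ell$ be smooth and $1$-periodic, with $\ell(0)=0$ and $\ell'(0)=1$. For $A\in\mathcal A$ put $\ell_A(x)=\ell(\nu_Ax_1)/\nu_A$. Choose the integers $\nu_A$ so large that $\sum_A\|\ell_A\nabla^2A/\pi\|_\infty^2\le1$. Define

$$
k^{\rm w}=k\big[\{(1-\partial_1\ell_A)\partial_bA,\ \ \ell_A\partial_b\partial_cA\ :\ A\in\mathcal A,\ 1\le b,c\le d\}\big].
$$

This kernel is bounded, and all functions in the family vanish on $\{x_1\in\mathbb Z\}$. For $n\in\mathbb Z$ we thus have $k^{\rm w}(x,x)=O(|x_1-n|^2)$, locally uniformly.

For $u\in C_c^\infty$ and $a\ne1$, the identity $\int\partial_1(\ell_Au)\,\partial_a\phi\,\mathrm dx=\int\partial_a(\ell_Au)\,\partial_1\phi\,\mathrm dx$ gives

$$
\int u\,\partial_a\phi\,\mathrm dx=\int(1-\partial_1\ell_A)u\,\partial_a\phi\,\mathrm dx-\int\ell_A\partial_1u\,\partial_a\phi\,\mathrm dx+\int\ell_A\partial_au\,\partial_1\phi\,\mathrm dx . \tag{19}
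$$

We apply this to each term $\int\partial_2A\,\partial_a\phi\,\mathrm dx$ of $Q_{k^\circ}$. If $a\ne1$, take $u=\partial_2A$. If $a=1$, first rewrite the term as $\int\partial_1A\,\partial_2\phi\,\mathrm dx$, and then use (19) with $u=\partial_1A$ and direction $2$. In both cases the squares of the three resulting integrals occur in the part of $Q_{k^{\rm w}}$ that belongs to $A$. Therefore

$$
Q_{k^\circ}\le3d\,Q_{k^{\rm w}} . \tag{20}
$$

*Step 3: strict positivity.* Let $k^+(x,y)=m(x_1)m(y_1)e^{-|x-y|^2}$, where $m:\mathbb R\to(0,1]$ is smooth and will be chosen shortly. This kernel is admissible.

For $n\ge1$ put $P_n=\pi(\{x_1>n\})$ and

$$
\phi_n(x)=\chi(x/L)\,\Theta\big((x_1-n)/\delta\big).
$$

Here $\chi\in C_c^\infty$ equals one near the origin, $\Theta$ is a smooth step from $0$ to $1$ on $[0,1]$, and $\delta\le1$. Then

$$
\mathcal E_1^{k^{\rm w}+k^+}(\phi_n)\le CL^{-2}+C_{n,L}\,\delta+C\delta^{-2}\sup_{[n,n+1]}m^2 .
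$$

For each $n$, choose first $L$ large and then $\delta$ small. Finally choose $m$ tending to zero sufficiently fast at $+\infty$. In this way we arrange that, for all $n\ge1$,

$$
\|\phi_n-\mathbf 1_{\{x_1>n\}}\|_{L^2(\pi)}\le P_n/n,\qquad\mathcal E_1^{k^{\rm w}+k^+}(\phi_n)\le P_n^2/n . \tag{21}
$$

*Step 4: conclusion.* Set

$$
\tilde k=\frac{12d^3}\varepsilon(k^{\rm w}+k^+),\qquad k_1=(1+\varepsilon)\tilde k,\qquad k_2=\tilde k+4d^2k^\circ .
$$

By (20), $Q_{\tilde k}\le Q_{k_2}\le(1+\varepsilon)Q_{\tilde k}$. This is the asserted comparison of the Stein-Fisher informations.

If $\mathcal H_{k_2}\subset\mathcal H_{k_1}$, the closed graph theorem would give $k_2(x,x)\le Ck_1(x,x)$. But $k_1(ne_1,ne_1)$ is a fixed multiple of $m(n)^2$, which tends to zero. This contradicts (18) and proves part 1.

By (8) and (18),

$$
\frac2N\Sigma_N^{k_2}(g)\le2\sup_\phi\Big\{2\operatorname{Cov}_\pi(g,\phi)-\int|\nabla\phi|^2\mathrm d\pi\Big\}.
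$$

By (F1), the right-hand side is the asymptotic variance for Langevin dynamics. This proves part 2.

Finally, (21) gives $\operatorname{Cov}_\pi(g,\phi_n)=P_n\big(\mathbb E_\pi[g\mid x_1>n]-\pi(g)+o(1)\big)$. Hence, for a constant $c>0$ and all $n$,

$$
\Sigma_N^{k_1}(g)\ge\Sigma_1^{k_1}(g)\ge\frac{\operatorname{Cov}_\pi(g,\phi_n)^2}{\mathcal E_1^{k_1}(\phi_n)}\ge c\,n\big(\mathbb E_\pi[g\mid x_1>n]-\pi(g)+o(1)\big)^2 .
$$

Under the hypothesis of part 3, the right-hand side is unbounded in $n$. ∎

## 6 Conclusion and outlook

A lower bound on the Stein-Fisher information guarantees the mean-field variance and large-deviation rate at every particle number, and in dimension $d\ge2$ neither guarantee can be improved. It does not rank kernels at finite $N$, because it ignores the divergence-free vector fields that appear in (8). Inclusion of RKHS balls does rank them. The recommendation in [16] to prefer rougher kernels from a nested family therefore remains valid for asymptotic variances.

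Our results concern the stochastic dynamics (1), and say nothing about the conjecture in [16] on fixed points of deterministic SVGD. The extremal kernels in Theorem 4.1 depend on $g$ or $O$, and we have no uniform bound on their supremum norms. It would be interesting to determine the worst case in (4) under such a normalisation, which is natural once time discretisation is taken into account.

## A Proofs for Section 4

*Proof of Lemma 4.4.* We construct $\psi$ and $f$ from a large parameter $L$ and a small parameter $\delta$, and send first $\delta\to0$ and then $L\to\infty$.

*Construction.* Choose smooth functions as follows.

- $\lambda:\mathbb R\to[0,1]$ is even, $2$-periodic and nondecreasing on $[0,1]$, with $\lambda(z)=z$ on $J$.
- $\xi$ is the odd $2$-periodic extension of $-\kappa$. It is smooth because $\kappa$ vanishes at the endpoints and is affine near them.
- $\zeta_0,\zeta_1:[0,\infty)\to[0,1]$ are nonincreasing. The function $\zeta_0$ equals one near $0$ and vanishes beyond $1/L$. The function $\zeta_1$ equals one on $[0,L]$ and vanishes beyond $L+1$.

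Define

$$
\psi^0(x)=\zeta_1(|x_1|)\,\zeta_1(|x'|)\Big[\zeta_0(|x'|)+\big(1-\zeta_0(|x'|)\big)\lambda(x_1/\delta)\Big].
$$

Its superlevel sets consist of thin discs threaded on the $x_1$-axis. On the set

$$
D_L=\{|x_1|<L,\ 1/L<|x'|<L\}
$$

we have $\psi^0=\lambda(x_1/\delta)$. We modulate the thickness of the discs by the map

$$
\Phi(x)=x+\delta\,\phi(x)\,\xi(x_1/\delta)\,e_1 .
$$

Its Jacobian determinant is $\partial_1\Phi_1=1+\phi(x)\xi'(x_1/\delta)+O(\delta)$. Since $\kappa$ is a profile, this is bounded away from zero for small $\delta$. Thus $\Phi$ is a diffeomorphism of $\mathbb R^d$, equal to the identity outside $\operatorname{supp}\phi$. Set $\psi=\psi^0\circ\Phi^{-1}$.

*Property (a).* It suffices to consider $\psi^0$. This function is nonincreasing in $|x'|$ and equals $\zeta_1(|x_1|)$ on the axis.

The set $\{\psi^0>t\}$ is connected, since any of its points can be moved within it to the axis and then along the axis to the origin. The set $\{\psi^0<t\}$ is also connected. Any of its points can be moved away from the axis until it leaves the cylinder $\{|x_1|,|x'|\le L+1\}$. The exterior of this cylinder is connected because $d\ge2$, and $\psi^0$ vanishes there.

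A regular level set is a disjoint union of some number $m$ of compact connected hypersurfaces. By the Jordan-Brouwer theorem its complement has $m+1$ components. Hence $m=1$.

*Property (b).* For $q\in C_c(\mathbb R^d)$ and $t\in J$,

$$
\int q\,\mathbf 1_{\{\psi>t\}}\,\mathrm d\pi=\int(q\pi)\circ\Phi\ \mathbf 1_{\{\psi^0>t\}}\,\partial_1\Phi_1\,\mathrm dx .
$$

As $\delta\to0$, the map $\Phi$ tends uniformly to the identity. By periodic averaging in $x_1/\delta$, the integral over $D_L$ converges, uniformly in $t$, to

$$
\int_{D_L}q\int_t^1\big(1-\kappa'(z)\phi\big)\,\mathrm dz\,\mathrm d\pi=\int_{D_L}q\,\big(1-t+\kappa(t)\phi\big)\,\mathrm d\pi .
$$

The complement of $D_L$ contributes at most $C\|q\|_\infty\pi(D_L^c)+o(1)$, and $\pi(D_L^c)\to0$ as $L\to\infty$.

*Property (c).* Choose $\chi_L\in C_c^\infty(D_L;[0,1])$ with $\pi(\chi_L)\to1$ as $L\to\infty$. If $x\in D_L$ and $\psi^0(x)\in J$, then

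$$
\nabla\psi(\Phi(x))=\pm\frac{(1,-\nabla_{x'}\Phi_1(x))}{\delta\,\partial_1\Phi_1(x)},\qquad\nabla_{x'}\Phi_1=O(\delta).
$$

On $\psi^{-1}(J)$, let $f=(\chi_L\circ\Phi^{-1})/\partial_1\psi$ inside $\Phi(D_L)$ and $f=0$ elsewhere. This function is smooth and bounded, and

$$
f^2|\nabla\psi|^2\le(1+C\delta^2)\,(\chi_L\circ\Phi^{-1})^2\le(1+C\delta^2)\,f\,\partial_1\psi .
$$

Where $f\ne0$, the level set $\{\psi=t\}$ is the union of the graphs $x_1=\Phi_1(\delta z,x')$ with $z\in\pm t+2\mathbb Z$. On each graph, $|\partial_1\psi|\,\mathrm dS/|\nabla\psi|=\mathrm dx'$. Hence

$$
p(t)=\delta\sum_{z\in\pm t+2\mathbb Z}\int\big(\chi_L\,\partial_1\Phi_1\ \pi\circ\Phi\big)(\delta z,x')\,\mathrm dx' .
$$

This is the mean of two Riemann sums of mesh $2\delta$. As $\delta\to0$ it converges, uniformly in $t$, to $\int\chi_L(1-\kappa'(t)\phi)\,\mathrm d\pi$. Since $\pi(\phi)=0$, the latter tends uniformly to $1$ as $L\to\infty$.

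Finally, take a countable family of functions $q\in C_c(\mathbb R^d)$ that is dense in $L^2(\pi)$. A diagonal choice of $L_n\to\infty$ and $\delta_n\to0$ gives (b) and (c) simultaneously. ∎
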